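\documentclass{article}
\usepackage[a4paper, total={6in, 8in}]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{indentfirst}
\usepackage[shortlabels]{enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}

\newcommand{\ldim}{\mathsf{Ldim}}
\newcommand{\dom}{\mathsf{dom}}
\newcommand{\com}{\mathsf{Com}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\Ptime}{\mathsf{P}}
\newcommand{\NP}{\mathsf{NP}}
\newcommand{\PSPACE}{\mathsf{PSPACE}}
\newcommand{\Ppoly}{\mathsf{P/poly}}

\title{Effective Littlestone Dimension under Resource Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Delle Rose, Kozachinskiy and Steifer showed that the effective Littlestone dimension equals the optimal mistake bound of computable learners that know an upper bound on their inputs, and asked whether such an equivalence holds in polynomial time. We prove that it holds in a model of computation if and only if the model is closed under quantification. For polynomial time it therefore holds if and only if $\Ptime=\NP$. When the dimension may grow polynomially, it holds if and only if $\Ptime=\PSPACE$. Much weaker forms also fail: dimension 2 does not give a bounded number of mistakes unless $\NP\subseteq\Ppoly$, and if one-way functions exist, an arbitrarily slowly growing dimension does not give a polynomial number of mistakes. We also prove two unconditional positive results. For randomized polynomial time, the dimension is exactly the optimal mistake bound against smooth adversaries. Against arbitrary adversaries on a domain of size $N$, finite dimension gives a bounded number of mistakes in randomized time $N^{1+\varepsilon}$ per round, and the exponent 1 is optimal for black-box learners.
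\end{abstract}

\section{Introduction}

By a theorem of Littlestone~\cite{littlestone}, a hypothesis class can be learned online with $d$ mistakes if and only if every Littlestone tree of depth $d+1$ has a leaf that the class does not realize. Both sides of this equivalence describe a computational task. One task is to make the predictions. The other is to find the leaf, and we call a procedure that does so a \emph{$d$-witness}. A learner is easily turned into a witness. Can a witness be turned into a learner with comparable resources?

In PAC learning, questions of this kind have positive answers. A computable witness of finite VC dimension is necessary~\cite{sterkenburg} and sufficient~\cite{witness} for computable improper learning. In polynomial time, Vadhan~\cite{vadhan} showed that PAC learning is equivalent to the task of refuting randomly labeled samples.

For online learning the question was raised by Delle Rose, Kozachinskiy and Steifer~\cite{eld}, who call the least $d$ admitting a computable $d$-witness the \emph{effective Littlestone dimension}. They constructed a class of effective Littlestone dimension 2 on which no computable learner has a finite mistake bound. They also proved that the dimension equals the optimal mistake bound in the \emph{bounded regime}, where the learner is told an upper bound $N$ on its inputs. Their learner searches through all $2^N$ functions on the domain. They left open whether, for finite classes, the equivalence holds under a time bound, in particular in polynomial time.

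We answer this question, starting with a criterion that applies to every model of computation closed under Boolean operations and substitutions. Below, $n$ denotes the length of the inputs.
\begin{itemize}
\item The effective Littlestone dimension equals the optimal mistake bound in a model if and only if the model is closed under quantification (Theorem~\ref{thm_main}). So the equivalence holds for time polynomial in the size of the domain, for polynomial space and for finite automata. For time polynomial in $n$, it holds if and only if $\Ptime=\NP$.

\item When $d$ may be polynomial in $n$ and the witness reads the tree by queries, the equivalence holds in polynomial time if and only if $\Ptime=\PSPACE$ (Theorem~\ref{thm_pspace}).

\item Giving up optimality does not help. Unless $\NP\subseteq\Ppoly$, a class with a polynomial-time 2-witness can force $n^{1-\varepsilon}$ mistakes on efficient learners (Theorem~\ref{thm_np}). If one-way functions exist, the number of forced mistakes can be superpolynomial as soon as $d$ tends to infinity (Theorem~\ref{thm_owf}).

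\item There is nevertheless an exact and unconditional polynomial-time equivalence. For constant $d$, a class has a randomized polynomial-time $d$-witness if and only if it can be learned efficiently with $d$ mistakes against smooth adversaries (Theorem~\ref{thm_smooth}).

\item In the bounded regime, a $d$-witness yields a randomized learner that runs in time $O(N^{1+\varepsilon})$ per round and whose mistake bound depends only on $d$ and $\varepsilon$ (Theorem~\ref{thm_linear}). With $o(N)$ calls to the witness per round this is impossible (Proposition~\ref{prop_lower}).
\end{itemize}

Several hardness results are close to ours. Optimal online learning is hard for classes given by truth tables, under assumptions stronger than $\Ptime\ne\NP$~\cite{frances,manurangsi}. For such classes, however, it takes polynomial time when $d$ is constant, and $2^{O(d)}$ mistakes are always achievable in polynomial time~\cite{assos,simple}. Schaefer~\cite{schaefer} proved that computing the Littlestone dimension of a succinctly given class is $\PSPACE$-complete, and Blum~\cite{blum} used one-way functions to separate efficient PAC learning from efficient online learning. The additional difficulty in our lower bounds is that the hard class must have an efficient witness that is correct on every tree.

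\section{Preliminaries}

A \emph{hypothesis class} over a set $U$ is a non-empty set $H$ of functions from $U$ to $\{0,1\}$. Elements of $U$ are called \emph{points}. A \emph{sample} is a sequence $S=(x_1,y_1)\ldots(x_t,y_t)$ of pairs from $U\times\{0,1\}$, and $\dom(S)=\{x_1,\ldots,x_t\}$. The sample is \emph{consistent} with $f$ if $f(x_i)=y_i$ for all $i$, and \emph{$H$-realizable} if it is consistent with some $f\in H$.

A \emph{learner} is a total function $L(S,x)\in\{0,1\}$ of a sample and a point. It makes a \emph{mistake} in round $i$ of $S$ if $L((x_1,y_1)\ldots(x_{i-1},y_{i-1}),x_i)\neq y_i$. It \emph{learns $H$ with $d$ mistakes} if it makes at most $d$ mistakes on each $H$-realizable sample.

A \emph{Littlestone tree} of depth $r\ge0$ is a complete binary tree of depth $r$ whose inner nodes are labeled by points and have a 0-child and a 1-child. A step from a node labeled $x$ to its $y$-child is read as the pair $(x,y)$, so the path from the root to a node $\tau$ spells a sample $S_\tau$. We call $\tau$ realizable if $S_\tau$ is. A tree is \emph{over} $X$ if its labels belong to $X$. A class \emph{shatters} a tree if it realizes all its leaves, and $\ldim(H)$ is the largest depth of a tree shattered by $H$.

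\begin{prop}[\cite{littlestone}]
The least $d$ such that some learner learns $H$ with $d$ mistakes is $\ldim(H)$. If the functions of $H$ consistent with $S$ shatter a tree of depth $r$, then for every learner, $S$ has an $H$-realizable extension on which this learner makes $r$ further mistakes.
\end{prop}

A \emph{$d$-witness} for $H$ is a function that maps each Littlestone tree of depth $d+1$ to one of its leaves that is not $H$-realizable. The next lemma is the argument used in~\cite{eld} to obtain witnesses from learners.

\begin{lem}
\label{lem_descent}
Suppose that for each finite $X\subseteq U$, a learner $L_X$ makes at most $d$ mistakes on every $H$-realizable sample $S$ with $\dom(S)\subseteq X$. Given a tree of depth $d+1$, let $X$ be the set of its labels, and descend from the root, always contradicting the prediction of $L_X$. This procedure is a $d$-witness for $H$.
\end{lem}
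\begin{proof}
On the sample of the leaf that we reach, $L_X$ makes $d+1$ mistakes.
\end{proof}

When we speak of polynomial time, a class is a sequence $H=(H_n)$, where $H_n$ is a class over $\{0,1\}^n$. A learner is \emph{polynomial-time} if $L(S,x)$ is computable in time polynomial in $n$ and the length of $S$. It is \emph{polynomial-size} if the same holds for circuits. In our constructions we take $H_n=\{0\}$ for the finitely many $n$ that are too small for the encodings used.

\section{Effective Littlestone dimension vs.~closure under quantification}

Fix a family of sets $(U_n)_{n\in I}$, each with two distinct elements named $0$ and $1$. A \emph{relation} of arity $k\ge1$ is a family $R=(R_n)$ with $R_n\subseteq U_n^k$. A \emph{model} is a collection $\cC$ of relations that contains equality and is closed under Boolean operations and substitutions. The latter means that if $R\in\cC$ and each of $t_1,\ldots,t_k$ is $0$, $1$ or one of the variables $x_1,\ldots,x_m$, then the $m$-ary relation $R(t_1,\ldots,t_k)$ is in $\cC$. The model is \emph{closed under quantification} if, together with $R(x_1,\ldots,x_k,w)$, it contains $\exists w\,R(x_1,\ldots,x_k,w)$.

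For example, the decidable relations on $\mathbb N$ form a model, with $I$ a singleton. The bounded regime is the model of relations on $U_N=\{0,\ldots,N\}$ that are decidable given $N$. Polynomial-time relations on $U_n=\{0,1\}^n$ form a model, and so do relations with polynomial-size circuits.

In this section, a class is a family $(H_n)$ of classes over $U_n^k$, for some fixed $k$, and $d$ is a constant. We omit the index $n$. A witness is \emph{in $\cC$} if for each leaf, the condition that the witness outputs this leaf is a relation from $\cC$ on the labels of the tree. A learner is \emph{in $\cC$} if for all bits $y_1,\ldots,y_t$, the condition $L((x_1,y_1)\ldots(x_t,y_t),x)=1$ is a relation from $\cC$ on $x_1,\ldots,x_t,x$. No uniformity in $t$ is required here, but the learner that we construct is specified by finitely many relations.

\begin{thm}
\label{thm_main}
For every model $\cC$, the following are equivalent.
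\begin{enumerate}[(a)]
\item $\cC$ is closed under quantification.
\item For all $H$ and $d$, the class $H$ has a $d$-witness in $\cC$ if and only if some learner in $\cC$ learns it with $d$ mistakes.
\item Every class with a 2-witness in $\cC$ is learned with 2 mistakes by some learner in $\cC$.
\end{enumerate}
Under (a), the learner in (b) needs to remember only the at most $d$ pairs on which it was wrong.
\end{thm}

The learner will be Littlestone's standard optimal algorithm, applied to the samples that the witness does not rule out. These samples need not extend to total functions. That the algorithm works for partial concepts was observed in~\cite{partial}. We describe it relative to a set of points $X$, which will be needed later.

Let $W$ be any function that maps trees of depth $d+1$ to their leaves. A sample $S$ is \emph{refuted in $X$} if, for some tree $T$ of depth $d+1$ over $X$, all pairs of $S_{W(T)}$ occur in $S$. A tree over $X$ is \emph{open} for $S$ in $X$ if it has no leaf $\ell$ such that $SS_\ell$ is refuted in $X$. Let $r_X(S)$ be the largest depth of such a tree, and let $r_X(S)=-1$ if there is none.

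\begin{lem}
\label{lem_rank}
For all $X$ and $S$ we have the following.
\begin{enumerate}
\item $r_X(S)\le d$.
\item If $S$ is $H$-realizable and $W$ outputs no $H$-realizable leaf on trees over $X$, then $r_X(S)\ge0$.
\item Let $x\in X$, and let $b\in\{0,1\}$ maximize $r_X(S(x,b))$. Then $r_X(S(x,y))\le r_X(S)$ for both $y$. The inequality is strict if $y\ne b$ and $r_X(S(x,y))\ge 0$.
\end{enumerate}
\end{lem}
\begin{proof}
Adding pairs to a refuted sample keeps it refuted. Hence, cutting an open tree at a smaller depth gives an open tree. A tree $T$ of depth $d+1$ is never open, because of its leaf $W(T)$. This proves the first item. In the second item $S$ is not refuted, so the tree of depth 0 is open.

For the third item, a tree that is open for $S(x,y)$ is open for $S$. Suppose that $y\neq b$ and $r=r_X(S(x,y))\ge0$. Then both $S(x,0)$ and $S(x,1)$ have open trees of depth $r$. Joining them under a root labeled $x$ gives an open tree of depth $r+1$ for $S$.
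\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm_main}]
Let us show that (a) implies (b). Given a learner in $\cC$, apply Lemma~\ref{lem_descent}. The descent ends in a given leaf exactly when the learner is wrong at each step towards it, and this is a relation from $\cC$.

Conversely, let $W$ be a $d$-witness in $\cC$, and let $X$ be the whole domain. The learner keeps the sample $S$ of its first $d$ mistakes, and predicts 1 on $x$ if and only if $r_X(S(x,1))>r_X(S(x,0))$. By Lemma~\ref{lem_rank}, on realizable samples $r_X(S)$ stays between $0$ and $d$ and decreases whenever a mistake is appended to $S$. So there are at most $d$ mistakes. When the bits in $S$ are fixed, the condition $r_X(S(x,y))\ge r$ is expressed by a first-order formula in equality and the relations describing $W$, since a tree of fixed depth is a tuple of points. By (a), the learner is in $\cC$.

Clearly (b) implies (c). Now assume (c), and take a relation $R(z,w)$ from $\cC$, where $z\in U^m$ and $w\in U$. By adding a dummy variable, we may assume that $m\ge2$, so that $z$ takes at least four values. Call $z$ \emph{positive} if $\exists w\,R(z,w)$. We have to show that being positive is in $\cC$. Consider the following points of $U^{m+3}$:
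\[e_z=(0,0,z,0),\qquad p_z=(0,1,z,0),\qquad q_z=(1,0,z,0),\qquad v_{z,w}=(1,1,z,w).\]
Identifying functions with their supports, set $H=\bigcup_z K_z$, where
\[K_z=\begin{cases}\big\{\{e_z,p_z\}\big\}\cup\big\{\{e_z,p_z,v_{z,w}\} : R(z,w)\big\}&\text{if $z$ is positive,}\\ \big\{\{e_z\},\{e_z,q_z\}\big\}&\text{otherwise.}\end{cases}\]

We first give a 2-witness for $H$ in $\cC$. Take a tree of depth 3, and let $X$ be the set of its labels. If $X$ contains a point $v_{z,w}$ with $R(z,w)$, put $K_z^X=K_z$. Otherwise put $K_z^X=\{\{e_z\},\{e_z,q_z\},\{e_z,p_z\}\}$. Let $G^X=\{\varnothing\}\cup\bigcup_zK_z^X$. Every function of $H$ coincides on $X$ with a function of $G^X$. Moreover, $G^X$ can be learned with 2 mistakes. We predict 0 until the first mistake, which reveals $z$, and then follow the smallest set in $K^X_z$ until the second mistake, which reveals the function. Hence some leaf is not $G^X$-realizable, and the witness outputs the leftmost such leaf.

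A leaf whose sample contains no 1 is $G^X$-realizable. For any other leaf, $z$ is determined by a point with value 1, and it is enough to try those sets of $K_z^X$ that use no point $v_{z,w}$ from outside $X$. So the output depends only on the equalities between the coordinates of the seven labels and the constants, and on the values of $R$ on the last $m+1$ coordinates of these labels. Thus the witness is in $\cC$.

By (c), some learner $L$ in $\cC$ learns $H$ with 2 mistakes. On the empty sample, $L$ predicts 0 on $e_z$. Indeed, take distinct $z',z''\neq z$. Each of $K_{z'}$, $K_{z''}$ has at least two functions, so their union shatters a tree of depth 2 with $e_{z'}$ at the root. All these functions vanish on $e_z$, so a mistake on $(e_z,0)$ could be followed by two more.

Therefore $L$ makes a mistake on $(e_z,1)$. All functions in $K_z$ have the same value on $p_z$, which is 1 exactly when $z$ is positive. If $L$ were now wrong about this value, we could force a third mistake, as $|K_z|\ge2$. We conclude that
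\[\exists w\,R(z,w)\iff L((e_z,1),p_z)=1.\]
The right-hand side is obtained by a substitution from a relation in $\cC$.
\end{proof}

Thus the contrast between the two regimes in~\cite{eld} reflects the fact that decidable relations are closed under bounded quantifiers but not under unbounded ones. The equivalence holds for time polynomial in the upper bound $N$ and for polynomial space, where quantifiers are removed by exhaustive search. It holds for finite automata that read their arguments in parallel, as these are closed under quantification~\cite{automatic}. For polynomial time, closure under quantification is the statement $\Ptime=\NP$.

\begin{cor}
\label{cor_pnp}
If $\Ptime=\NP$, then for every $d$, every class with a polynomial-time $d$-witness is learned in polynomial time with $d$ mistakes. If $\Ptime\neq\NP$, this fails for $d=2$.
\end{cor}

\section{Effective Littlestone dimension vs.~efficient online learning}

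Natural classes over $\{0,1\}^n$ have dimension polynomial in $n$, and then trees are too large to be read. Let $d(n)$ be polynomially bounded and computable in time polynomial in $n$. A \emph{query $d(n)$-witness} is a witness that runs in time polynomial in $n$ and has oracle access to the tree: it names a node and receives its label. By Lemma~\ref{lem_descent}, a polynomial-time learner with $d(n)$ mistakes yields such a witness.

\begin{thm}
\label{thm_pspace}
We have $\Ptime=\PSPACE$ if and only if, for every such $d(n)$, every class with a query $d(n)$-witness is learned in polynomial time with $d(n)$ mistakes.
\end{thm}
\begin{proof}
Assume that $\Ptime=\PSPACE$, and take the learner from Theorem~\ref{thm_main}, with $X=\{0,1\}^n$. Being refuted is in $\NP$: we guess the labels of the nodes that the witness queries and of the nodes on the path that it outputs. For $r\ge0$, we have $r_X(S)\ge r+1$ if and only if there is $x$ with $r_X(S(x,y))\geq r$ for both $y$. Hence $r_X$ is computable in polynomial space, and so in polynomial time.

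For the other direction, let $D=\lfloor n/4\rfloor$. We read each $z\in\{0,1\}^D$ as a closed quantified Boolean formula in prenex form with $D$ variables, so that deciding its truth is $\PSPACE$-complete. We build a rooted tree $\Gamma$ as follows.
\begin{itemize}
\item The children of the root are all $z\in\{0,1\}^D$.
\item A node $z$ has two children, $z^+$ and $z^-$. They carry the formula $z$ and its negation, written with flipped quantifiers and a negated matrix.
\item A node whose formula starts with $\forall$ has two children, carrying the formulas obtained by substituting 0 and 1 for the first variable. A node whose formula starts with $\exists$ has four children, two for each substitution.
\item A node whose formula has no variables left has two children if the formula is true, and one child if it is false. These children are the leaves of $\Gamma$.
\end{itemize}
The height of a node is its distance to the leaves below it. The nodes $z^\pm$ have height $D+1$, and the root has height $D+3$. We encode nodes by their addresses, as strings of length $n$, and let $H_n$ consist of the indicator functions of the paths from the root to a leaf. Put $d(n)=D+2$.

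\medskip

We describe a query witness. A node $\tau$ of the input Littlestone tree \emph{claims} a node $v$ of $\Gamma$ if $\tau$ is at least as high as $v$ and all paths consistent with $S_\tau$ go through $v$. The claim is \emph{excessive} if $\tau$ is strictly higher. The root of the input tree claims the root of $\Gamma$. The witness stops as soon as it finds a non-realizable node, and outputs any leaf below it.

Let an inner node $\tau$ with label $x$ claim $v$. If $x$ is not a proper descendant of $v$, then all paths through $v$ give $x$ the same, easily computed value, and we have found a non-realizable child of $\tau$. Otherwise the 1-child of $\tau$ claims $x$. This new claim is excessive if the old one was, and also if $x$ is not a child of $v$. A leaf cannot make an excessive claim, so from an excessive claim we reach a non-realizable node in at most $D+3$ steps.

We may therefore assume that whenever we examine a claim on $v$, the label $x$ is a child of $v$. Then the 1-child of $\tau$ claims $x$. If $v$ has exactly two children, the 0-child of $\tau$ claims the other one. If $v$ has one child, the 0-child of $\tau$ is not realizable.

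Starting at the root, we get a claim on some $z$, and then claims on both $z^+$ and $z^-$. Suppose that we hold claims on two nodes whose formulas are negations of each other and still have variables. The claim on the existential node gives a claim on one of its children, which selects a value of the variable. The claim on the universal node gives a claim on its child with the same value. After $D$ such steps, we hold a claim on a false formula without variables. Its node has one child, so we find a non-realizable node. All this takes polynomial time.

\medskip

Now let $L$ learn $H$ with $D+2$ mistakes. Call a node of $\Gamma$ true if it is a leaf or carries a true formula. Every true inner node has two true children. By induction, the paths through a true node of height $h$ shatter a tree of depth $h$. So the paths through any $z$ shatter a tree of depth $D+1$, and for $z'\ne z''$, the paths through $z'$ or $z''$ shatter a tree of depth $D+2$. As in Theorem~\ref{thm_main}, it follows that $L$ predicts 0 on $z$ on the empty sample, and thus makes a mistake on $(z,1)$.

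Next, present $z^+$ and label it with the truth value of the formula $z$. The remaining paths are those through the true one of $z^+,z^-$, and they allow us to force $D+1$ more mistakes. So $L$ cannot be wrong on $z^+$, that is, $L((z,1),z^+)$ is the truth value of $z$. If $L$ is polynomial-time, then $\Ptime=\PSPACE$.
\end{proof}

So far the learner had to be exactly optimal. We now show that a small witness does not even give a bounded number of mistakes. As in the counterexample of~\cite{eld}, the domain is split into blocks, and within a block the value on a point is disclosed by later points. The reduction adapts the Student--Teacher argument of Kraj\'{\i}\v{c}ek, Pudl\'ak and Takeuti~\cite{kpt} to a promise problem of Even, Selman and Yacobi~\cite{esy}.

\begin{thm}
\label{thm_np}
For every $\varepsilon\in(0,1)$ there is a class $H$ with $\ldim(H_n)\le1$ and with a polynomial-time 2-witness, such that if a polynomial-size learner learns $H_n$ with $n^{1-\varepsilon}$ mistakes for all large $n$, then $\NP\subseteq\Ppoly$.
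\end{thm}
\begin{proof}
Let $m=\lfloor n^{1-\varepsilon/2}\rfloor$ and $s=\lfloor n^{\varepsilon/2}/3\rfloor$. We read $z\in\{0,1\}^s$ as a padded description of a circuit with $s$ inputs, some of which may be unused. Call $z$ \emph{determined} if it is satisfiable and all its satisfying assignments have the same first bit. Denote this bit by $b(z)$.

A \emph{valid point of block $\bar z=(z_1,\ldots,z_m)$ and level $i\le m$} is a tuple $(\bar z,i,w_1,\ldots,w_{i-1})$ where $w_j$ satisfies $z_j$ for all $j<i$. It fits into $3ms\le n$ bits. For each tuple $\bar z$ of determined circuits, $H_n$ contains the function $f_{\bar z}$ that equals $b(z_i)$ on the valid points of block $\bar z$ and level $i$, and equals 0 on all other points. These functions have disjoint supports, so $\ldim(H_n)\le1$.

To get the witness we use Lemma~\ref{lem_descent}. Given $X$, the learner $L_X$ predicts 0 until its first mistake, which reveals $\bar z$. It then finds in $X$ a valid point of block $\bar z$ of the highest level $i$, and reads $b(z_1),\ldots,b(z_{i-1})$ from it. Now $f_{\bar z}$ is known on $X$ up to the single bit $b(z_i)$, which costs at most one more mistake. This takes polynomial time.

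Let $L$ be a learner as in the statement. For large $n$ it makes at most $m/4$ mistakes. Fix a satisfying assignment $w(z)$ for each determined $z$. An \emph{advice} $\alpha$ consists of an index $i$ and of determined circuits $z_j$, $j\neq i$, together with their assignments $w(z_j)$. Given $z$, put $z_i=z$, form the valid points of levels $1,\ldots,i$ from these assignments, and let $D_\alpha(z)$ be the prediction of $L$ on the last of them after seeing the others with their correct values. Neither $w(z)$ nor $b(z)$ is used, so $D_\alpha$ is a circuit of polynomial size.

Let $\nu$ be any distribution on determined circuits. Draw $z_1,\ldots,z_m$ independently from $\nu$ and $i$ uniformly. By the mistake bound, $D_\alpha(z_i)\ne b(z_i)$ with probability at most $1/4$. Since $z_i$ is independent of $\alpha$, some fixed advice has error at most $1/4$ under $\nu$. By the minimax theorem, there is a distribution on advices that has error at most $1/4$ on every determined $z$. By Hoeffding's inequality and a union bound over at most $2^s$ inputs, the majority of some $O(s)$ circuits $D_\alpha$ computes $b(z)$ for all determined $z$. Every large $s$ arises from some $n$ polynomial in $s$, so we get such circuits of size polynomial in $s$.

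These circuits let us find a satisfying assignment of any satisfiable circuit. We put the next free variable in the first position, ask for $b$, and substitute the answer. If the current circuit is determined, the answer is the right value. If it is not, both values keep it satisfiable. Hence $\NP\subseteq\Ppoly$.
\end{proof}

\begin{cor}
\label{cor_ppoly}
We have $\NP\subseteq\Ppoly$ if and only if, for every $d$, every class with a polynomial-size $d$-witness has a polynomial-size learner with $O(1)$ mistakes.
\end{cor}
\begin{proof}
If $\NP\subseteq\Ppoly$, then relations with polynomial-size circuits are closed under quantification, and Theorem~\ref{thm_main} applies. The converse follows from Theorem~\ref{thm_np}.
\end{proof}

The usual notion of efficient online learning allows polynomially many mistakes. Even this does not follow from an efficient witness. Like Blum~\cite{blum}, we use the tree of keys of Goldreich, Goldwasser and Micali~\cite{ggm}. To obtain a witness, we add commitments to the keys.

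Assume that there are one-way functions secure against polynomial-size circuits. We need two consequences of this. First, there are pseudorandom generators with any polynomial stretch~\cite{hill}. Second, Naor's scheme~\cite{naor} gives a polynomial-time function $\com_\rho(k,\omega)$, where $k\in\{0,1\}^\lambda$, and $\rho$, $\omega$ and the output have length $O(\lambda^2)$, with the following properties.
\begin{itemize}
\item For every $\lambda$, some $\rho$ is \emph{binding}: $\com_\rho(k,\omega)=\com_\rho(k',\omega')$ implies $k=k'$.
\item For all $\rho,k,k'$ and a uniform $\omega$, polynomial-size circuits distinguish $\com_\rho(k,\omega)$ from $\com_\rho(k',\omega)$ only with negligible advantage.
\end{itemize}
An \emph{opening} of $c$ is a pair $(k,\omega)$ with $\com_\rho(k,\omega)=c$.

\begin{thm}
\label{thm_owf}
Assume that one-way functions as above exist. Let $\varepsilon\in(0,1)$, and let $d=d(n)$ be computable in time polynomial in $n$, with $2\le d\le\log_2n$ for large $n$. There is a class $H$ with $\ldim(H_n)\le1$ and with a polynomial-time $d$-witness, such that for every $a\in\mathbb N$, every polynomial-size learner can be forced to make
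\[\min\big\{n^{(1-\varepsilon)(d-1)},\;n^a\big\}\]
mistakes on $H_n$ for all large $n$. In particular, if $d(n)\to\infty$, no such learner has a polynomial mistake bound.
\end{thm}
\begin{proof}
Let $h=d-1$, $A=\lfloor n^{1-\varepsilon/2}\rfloor$ and $\lambda=\lfloor n^{\varepsilon/5}\rfloor$. Take the complete $A$-ary tree of depth $h$ and a binding $\rho$. Each node $v$ has a \emph{secret} $(k_v,\omega_v)$ and a \emph{commitment} $c_v=\com_\rho(k_v,\omega_v)$. The secret of the root is arbitrary. The secrets of the children of $v$ are consecutive blocks of $G(k_v)$, where $G$ is a pseudorandom generator. The \emph{value} of a leaf $u$ is the first bit of $k_u$.

Let $u_0,\ldots,u_h=u$ be the path from the root to a leaf $u$. A \emph{genuine point for $u$} consists of $\rho$, the commitment of the root, the address of $u$, and, for each $j=1,\ldots,h$:
\begin{itemize}
\item the commitments of all $A$ children of $u_{j-1}$;
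\item for each of these children to the left of $u_j$, some opening of its commitment.
\end{itemize}
This takes $O(hA\lambda^2)=o(n)$ bits, which we pad to length $n$. The function associated with $\rho$ and the secret of the root maps genuine points for $u$ to the value of $u$, and all other points to 0. Let $H_n$ consist of all these functions. Each of them is determined by $\rho$ and the commitment of the root, which are written in every point of its support. So the supports are disjoint and $\ldim(H_n)\le1$.

\medskip

For the witness, we describe learners $L_X$ as in Lemma~\ref{lem_descent}. Let $f$ be the target function. A \emph{positive example} is a point that was already presented with value 1; it is necessarily genuine. Call a non-root node $v$ \emph{opened} if some positive example lists the commitment of $v$ and some point of $X$ contains an opening of this commitment. The learner then knows $k_v$, since $\rho$ is binding.

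Let $x$ be a point with address $u$. There are two cases in which the learner can decide whether $x$ is genuine and compute $f(x)$. The first is when it has a positive example for the same leaf $u$. The second is when some $u_j$ is opened. In this case, the positive example that lists $c_{u_j}$ also lists all the commitments of depth at most $j$ that $x$ must contain, while the deeper commitments and the value of $u$ are computed from $k_{u_j}$. In all other cases the learner predicts 0. Thus every mistake produces a positive example.

Let $u^*$ be the rightmost leaf that has a genuine point in $X$, and let $\delta(u)\in\{0,\ldots,h\}$ be the depth of the lowest common ancestor of $u$ and $u^*$. We claim that $\delta$ strictly increases from one mistake to the next. Suppose that the learner has a positive example for $u$ and receives a genuine point for $u'$, with $j=\delta(u')\le\delta(u)$. If $j=h$, then $u'=u^*=u$, and we are in the first case. Otherwise $u'_{j+1}$ is a left sibling of $u^*_{j+1}$, so a genuine point for $u^*$ contains an opening of its commitment. Its parent $u^*_j$ is an ancestor of $u$, so the example for $u$ lists this commitment. Thus $u'_{j+1}$ is opened, and we are in the second case.

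So $L_X$ makes at most $h+1=d$ mistakes. It runs in time polynomial in $n$ and $|X|$, and a tree of depth $d+1$ has fewer than $2n$ labels. This gives the witness.

\medskip

For the lower bound, fix a binding $\rho$ and choose the secret of the root uniformly. Let $x_u$ be the genuine point for $u$ whose openings are the actual secrets. Present $x_u$ for the first $M=\min\{A^h,3n^a\}$ leaves $u$, from left to right. Every leaf to the left of $u$ descends from a node whose secret is written in $x_u$. Hence all earlier points and their values can be computed from $x_u$, and the prediction of the learner on $x_u$ is computed from $x_u$ by a polynomial-size circuit.

We modify the joint distribution of $x_u$ and the value of $u$, going through $j=0,\ldots,h$. At the start of stage $j$, the secret of $u_j$ is uniform and independent of the other random choices. Since $\omega_{u_j}$ is used only in $c_{u_j}$, we may replace this commitment by a commitment to $0^\lambda$. If $j<h$, then $k_{u_j}$ is now used only as the seed of $G$, and we replace $G(k_{u_j})$ by a uniform string. Each of these $2h+1$ replacements changes the success probability of a polynomial-size circuit by a negligible amount. This is uniform in $u$, as the address can be wired into the circuit. At the end, the value of $u$ is a uniform bit independent of the point.

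Thus, for large $n$, the learner is wrong with probability at least $1/3$ in each round. For some secret of the root it makes at least $M/3$ mistakes. It remains to note that $A\ge3n^{1-\varepsilon}$ for large $n$.
\end{proof}

We do not know whether one-way functions alone give a superpolynomial lower bound for some constant $d$.

\section{Equivalence in the smoothed regime}
\label{sec_smooth}

The learner of Theorem~\ref{thm_main} is expensive because its quantifiers range over the whole domain. We now let them range over a small random set, and show that this rarely does harm.

Fix a function $W$ that maps trees of depth $d+1$ to their leaves. For a finite set of points $P$, which we call a \emph{pool}, put
\[\Phi_P(S)=r_{P\cup\dom(S)}(S).\]
Let $L_P(S,x)$ be the bit $b$ that maximizes $\Phi_P(S(x,b))$, with ties broken in favor of 0. We call $x$ \emph{exceptional} for $(P,S)$ if
\[r_{P\cup\dom(S)\cup\{x\}}(S)>\Phi_P(S).\]

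\begin{lem}
\label{lem_pool}
Let $S$ be $H$-realizable, and suppose that $W$ outputs no $H$-realizable leaf on trees over $P\cup\dom(S)$. Suppose also that no point of $S$ is exceptional for $(P,S')$, where $S'$ is the part of $S$ preceding it. Then $L_P$ makes at most $d$ mistakes on $S$.
\end{lem}
\begin{proof}
By Lemma~\ref{lem_rank}, $\Phi_P$ lies between 0 and $d$ on all prefixes of $S$. Let $S'(x,y)$ be a prefix, and let $X=P\cup\dom(S')\cup\{x\}$. Then
\[\Phi_P(S'(x,y))=r_X(S'(x,y))\le r_X(S')\le\Phi_P(S').\]
The first inequality comes from Lemma~\ref{lem_rank}, and is strict if $L_P(S',x)\ne y$. The second one holds because $x$ is not exceptional.
\end{proof}

The quantity $r_X(S)$ is not monotone in $X$, since a new point brings both new trees and new refutations. Still, a leave-one-out argument, as in~\cite{hlw,clarkson}, shows that a random point seldom increases it.

\begin{lem}
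\label{lem_rare}
Fix $W$, a sample $S$ and a distribution $\mu$ on a finite domain. Let $P$ consist of $s$ points drawn from $\mu$, and let $x$ be one more such point, all independent. Then $x$ is exceptional for $(P,S)$ with probability at most $2^d/s$.
\end{lem}
\begin{proof}
Denote the points by $z_1,\ldots,z_{s+1}$, with $x=z_{s+1}$. Let $X=\dom(S)\cup\{z_1,\ldots,z_{s+1}\}$ and $X_i=\dom(S)\cup\{z_j:j\ne i\}$. Call $i$ critical if $r_{X_i}(S)<r_X(S)$. We need to bound the probability that $s+1$ is critical. By symmetry, it suffices to show that there are always fewer than $2^d$ critical indices.

If $r_X(S)=-1$, there are none. Otherwise, take a tree of depth $r_X(S)\le d$ that is open for $S$ in $X$. It has fewer than $2^d$ labels. For each label outside $\dom(S)$, mark one index $j$ such that $z_j$ is this label. If $i$ is not marked, the tree is over $X_i$. It is open in $X_i$, because a sample refuted in $X_i$ is also refuted in $X$. So $i$ is not critical.
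\end{proof}

We recall the smoothed regime of online learning~\cite{rst,hrs}. The learner is given $n$, the number of rounds $m$, parameters $\sigma,\beta\in(0,1)$, and access to independent unlabeled points from an arbitrary distribution $\mu$ on $\{0,1\}^n$. The adversary fixes $f\in H_n$. In round $t$, having seen the previous points and predictions, it draws $x_t$ from a distribution $\mu_t$ of its choice with $\mu_t(x)\le\mu(x)/\sigma$ for all $x$. The bounded regime is the special case where $\mu$ is uniform on $N$ points and $\sigma=1/N$. Drawing points from $\mu$ in place of the unknown future ones is a known technique in this setting~\cite{block,hhsy}.

We say that $H$ is \emph{efficiently learnable with $d$ mistakes in the smoothed regime} if some randomized learner runs in time polynomial in $n,m,1/\sigma,1/\beta$ and, for every $\mu$ and every adversary, makes at most $d$ mistakes with probability at least $1-\beta$. A \emph{randomized polynomial-time $d$-witness} takes a tree and $\beta$, runs in time polynomial in $n$ and $1/\beta$, and outputs a non-realizable leaf with probability at least $1-\beta$.

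\begin{thm}
\label{thm_smooth}
For every constant $d$, a class has a randomized polynomial-time $d$-witness if and only if it is efficiently learnable with $d$ mistakes in the smoothed regime.
\end{thm}
\begin{proof}
Suppose that we have a learner. Given a tree of depth $d+1$, let $\mu$ be uniform on its labels, $\sigma=2^{-d-1}$ and $m=d+1$. With these parameters the adversary may present any label of the tree. Run the learner with confidence parameter $\beta/2^{d+1}$, and descend as in Lemma~\ref{lem_descent}. We end in a given realizable leaf $\ell$ only if the learner makes $d+1$ mistakes on $S_\ell$, which has probability at most $\beta/2^{d+1}$. There are $2^{d+1}$ leaves, so this is a witness with error at most $\beta$.

Suppose now that we have a witness. The learner draws from $\mu$ a pool $P$ of
\[s=\big\lceil 2^{d+1}(m+1)^{d+1}/(\sigma\beta)\big\rceil\]
points and predicts according to $L_P$. In round $t$ it calls the witness on those trees over $P\cup\{x_1,\ldots,x_t\}$ on which it has not called it before, and stores the answers. We can therefore regard $W$ as a random function, chosen in advance and independently of $P$. There are at most $Q=(s+m)^{2^{d+1}}$ calls, and we make each with error $\beta/(2Q)$. The running time is polynomial, and with probability at least $1-\beta/2$ all answers are correct.

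Assume that all answers are correct and that the learner makes $d+1$ mistakes. Let $S_{t-1}$ be the sample of the first $t-1$ rounds. By Lemma~\ref{lem_pool}, there is a round $t$, no later than the $(d+1)$st mistake, in which $x_t$ is exceptional for $(P,S_{t-1})$. Let $J$ be the set of rounds before $t$ with mistakes. As $|J|\le d$, there are at most $(m+1)^{d+1}$ possible pairs $(t,J)$.

Fix such a pair. Consider an auxiliary run of the adversary, with the same random choices, in which it is shown predictions that are wrong exactly in the rounds from $J$. If $J$ is the true set of mistakes before $t$, the auxiliary run produces the same $S_{t-1}$ and $x_t$ as the real one. But the auxiliary run is independent of $P$ and $W$. Conditioning on $W$, $S_{t-1}$ and $\mu_t$, and using $\mu_t\le\mu/\sigma$, we get from Lemma~\ref{lem_rare} that its point $x_t$ is exceptional with probability at most $2^d/(\sigma s)$. The sum over all pairs $(t,J)$ is at most $\beta/2$.
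\end{proof}

\section{Almost linear time in the bounded regime}

We return to arbitrary adversaries, on a domain of size $N$. The learner of Theorem~\ref{thm_main} makes $d$ mistakes and runs in time $N^{O(2^d)}$. If we allow a larger constant number of mistakes, the exponent can be made independent of $d$. The idea is that exceptional points form a small set, which can be learned recursively.

\begin{thm}
\label{thm_linear}
Fix $d$ and $\varepsilon>0$, and let $K=\lceil2^{d+3}/\varepsilon\rceil$. There is a randomized learner that, given $N\ge2$ and oracle access to a $d$-witness for a class $H$ over $\{1,\ldots,N\}$, runs in time $O(N^{1+\varepsilon})$ per round and has the following property. Against any adaptive adversary that presents an $H$-realizable sample, with probability at least $1-1/N$ it makes fewer than $(4d+1)^{K+1}$ mistakes.
\end{thm}
\begin{proof}
Put $m=4d+1$, $s=\lceil128m^22^dN^{1/K}\rceil$ and $R=\lceil C\log_2 N\rceil$, where $C$ is a large enough constant, depending on $d$ and $\varepsilon$.

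We define a \emph{sublearner} responsible for a non-empty set of points $V$. When created, it draws $R$ independent pools $P_1,\ldots,P_R$, each consisting of $s$ uniform points of $V$. It keeps the sample $S$ of its own mistakes, initially empty. Let $E(S)$ be the set of $x\in V$ that are exceptional for $(P_i,S)$ for more than $R/(4m)$ indices $i$. On a point $x\in V$, the sublearner acts as follows.
\begin{itemize}
\item If $x\notin E(S)$, it predicts the majority of $L_{P_1}(S,x),\ldots,L_{P_R}(S,x)$. If this is wrong, it appends the correct pair to $S$.
\item If $x\in E(S)$, it passes the round to a child sublearner responsible for $E(S)$. The child is created when it is first needed, and is discarded when $S$ changes.
\end{itemize}
Our learner is the sublearner responsible for the whole domain.

A sublearner makes at most $4d$ mistakes of its own. Indeed, suppose that it makes $m$ of them. Each of these $m$ points was exceptional for at most $R/(4m)$ pools, so at most $R/4$ pools met an exceptional point. By Lemma~\ref{lem_pool}, each of the other pools is wrong at most $d$ times. In each of the $m$ rounds at least $R/2$ pools are wrong, including at least $R/4$ of these other pools. Hence $mR/4\le dR$, a contradiction. In particular, a sublearner has at most $m$ children.

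Next we show that the sets $E(S)$ are small. Fix $S$, and call a pool $P$ bad if more than a fraction $\theta=16m2^d/s$ of $V$ is exceptional for $(P,S)$. By Lemma~\ref{lem_rare} and Markov's inequality, a pool is bad with probability at most $1/(16m)$. By Hoeffding's inequality, more than $R/(8m)$ pools are bad with probability at most $\exp(-R/(128m^2))$. Say that the sublearner \emph{fails} if this happens for at least one of the at most $(2N+1)^m$ samples of length at most $m$. By the choice of $C$, the probability of failure is at most $1/(N(K+1)m^K)$, whatever happened before the sublearner was created.

If the sublearner does not fail, then for each of these samples $S$, every point of $E(S)$ is exceptional for more than $R/(8m)$ pools that are not bad. Counting pairs of a pool and an exceptional point, we get $|E(S)|\cdot R/(8m)\le R\theta|V|$, that is,
\[|E(S)|\le8m\theta|V|\le N^{-1/K}|V|.\]

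As long as no sublearner fails, a sublearner at depth $j$ of the recursion is responsible for at most $N^{1-j/K}$ points, so $j\le K$. Hence at most $1+m+\ldots+m^K\le(K+1)m^K$ sublearners are created up to the first failure, and a failure occurs with probability at most $1/N$. Without failures, the total number of mistakes is at most $4d(1+m+\ldots+m^K)=m^{K+1}-1$.

To bound the running time in all cases, we predict 0 whenever the recursion would go deeper than $K$. Computing one value $r_X$, with $|X|\le s+m+1$, requires going through pairs of trees over $X$ of depth at most $d+1$, which takes $O(s^{2^{d+2}})$ operations. In one round we compute at most $K+1$ sets $E(S)$, each from $O(NR)$ such values. Since $s^{2^{d+2}}=O(N^{\varepsilon/2})$, the round takes time $O(N^{1+\varepsilon})$.
\end{proof}

\begin{prop}
\label{prop_lower}
Already for $d=1$, no learner that makes $o(N)$ calls to the witness per round satisfies the conclusion of Theorem~\ref{thm_linear}, with any constant as the mistake bound.
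\end{prop}
\begin{proof}
Fix $m$, and choose a uniformly random sequence $a_1,\ldots,a_m$ of distinct points. Let $f$ take independent uniform values on them and vanish elsewhere, and let $H=\{f\}$. Given a tree of depth 2, let $a_i$ be the point with the largest index among those $a_j$ that occur in the tree. The witness outputs the leftmost leaf that is consistent neither with $f$ nor with the function obtained from $f$ by flipping its value on $a_i$. If no $a_j$ occurs, it outputs the leftmost leaf inconsistent with $f$. This answer depends neither on $f(a_i)$ nor on the points $a_j$ outside the tree.

Present $a_1,\ldots,a_m$ in this order to a learner that makes at most $q$ calls per round. Consider an auxiliary run in which the calls in round $t$ are answered as if the sequence ended with $a_t$. In this run the prediction on $a_t$ is independent of $f(a_t)$, given the past, so the number of mistakes is binomial with parameters $m$ and $1/2$. The real run coincides with the auxiliary one unless, in some round $t$ of the latter, a call involves a point $a_j$ with $j>t$. Each call involves at most three points, so this has probability at most $3qm^2/(N-m)=o(1)$. Hence, for large $N$ and some choice of the sequence and $f$, the learner makes at least $m/2$ mistakes with probability at least $1/3$. Here $m$ is arbitrary.
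\end{proof}

\begin{thebibliography}{99}

\bibitem{partial} N.~Alon, S.~Hanneke, R.~Holzman, and S.~Moran. A theory of PAC learnability of partial concept classes. In \emph{FOCS}, 2021.

\bibitem{assos} A.~Assos, I.~Attias, Y.~Dagan, C.~Daskalakis, and M.~Fishelson. Online learning and solving infinite games with an ERM oracle. In \emph{COLT}, 2023.

\bibitem{block} A.~Block, Y.~Dagan, N.~Golowich, and A.~Rakhlin. Smoothed online learning is as easy as statistical learning. In \emph{COLT}, 2022.

\bibitem{blum} A.~Blum. Separating distribution-free and mistake-bound learning models over the Boolean domain. \emph{SIAM Journal on Computing}, 23(5), 1994.

\bibitem{clarkson} K.~L. Clarkson. Las Vegas algorithms for linear and integer programming when the dimension is small. \emph{Journal of the ACM}, 42(2), 1995.

\bibitem{witness} V.~Delle Rose, A.~Kozachinskiy, C.~Rojas, and T.~Steifer. Find a witness or shatter: the landscape of computable PAC learning. In \emph{COLT}, 2023.

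\bibitem{eld} V.~Delle Rose, A.~Kozachinskiy, and T.~Steifer. Effective Littlestone dimension. arXiv:2411.15109, 2024.

\bibitem{esy} S.~Even, A.~L. Selman, and Y.~Yacobi. The complexity of promise problems with applications to public-key cryptography. \emph{Information and Control}, 61(2), 1984.

\bibitem{frances} M.~Frances and A.~Litman. Optimal mistake bound learning is hard. \emph{Information and Computation}, 144(1), 1998.

\bibitem{ggm} O.~Goldreich, S.~Goldwasser, and S.~Micali. How to construct random functions. \emph{Journal of the ACM}, 33(4), 1986.

\bibitem{hhsy} N.~Haghtalab, Y.~Han, A.~Shetty, and K.~Yang. Oracle-efficient online learning for smoothed adversaries. In \emph{NeurIPS}, 2022.

\bibitem{hrs} N.~Haghtalab, T.~Roughgarden, and A.~Shetty. Smoothed analysis with adaptive adversaries. In \emph{FOCS}, 2021.

\bibitem{hill} J.~H{\aa}stad, R.~Impagliazzo, L.~A. Levin, and M.~Luby. A pseudorandom generator from any one-way function. \emph{SIAM Journal on Computing}, 28(4), 1999.

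\bibitem{hlw} D.~Haussler, N.~Littlestone, and M.~K. Warmuth. Predicting $\{0,1\}$-functions on randomly drawn points. \emph{Information and Computation}, 115(2), 1994.

\bibitem{automatic} B.~Khoussainov and A.~Nerode. Automatic presentations of structures. In \emph{Logic and Computational Complexity}, LNCS 960, 1995.

\bibitem{simple} A.~Kozachinskiy and T.~Steifer. Simple online learning with consistent oracle. In \emph{COLT}, 2024.

\bibitem{kpt} J.~Kraj\'{\i}\v{c}ek, P.~Pudl\'ak, and G.~Takeuti. Bounded arithmetic and the polynomial hierarchy. \emph{Annals of Pure and Applied Logic}, 52, 1991.

\bibitem{littlestone} N.~Littlestone. Learning quickly when irrelevant attributes abound: a new linear-threshold algorithm. \emph{Machine Learning}, 2(4), 1988.

\bibitem{manurangsi} P.~Manurangsi and A.~Rubinstein. Inapproximability of VC dimension and Littlestone's dimension. In \emph{COLT}, 2017.

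\bibitem{naor} M.~Naor. Bit commitment using pseudorandomness. \emph{Journal of Cryptology}, 4(2), 1991.

\bibitem{rst} A.~Rakhlin, K.~Sridharan, and A.~Tewari. Online learning: stochastic, constrained, and smoothed adversaries. In \emph{NIPS}, 2011.

\bibitem{schaefer} M.~Schaefer. Deciding the K-dimension is PSPACE-complete. In \emph{IEEE Conference on Computational Complexity}, 2000.

\bibitem{sterkenburg} T.~F. Sterkenburg. On characterizations of learnability with computable learners. In \emph{COLT}, 2022.

\bibitem{vadhan} S.~Vadhan. On learning vs.\ refutation. In \emph{COLT}, 2017.

\end{thebibliography}

\end{document}
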